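# On the Worst-Case Convergence of Imitation Learning: Sharp Lower Bounds for Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear quadratic regulators, generative adversarial imitation learning is known to converge linearly to the saddle point of a strongly regularized objective. We determine how fast it approaches a cost function that actually explains the expert. With one input, $d$ states, and eigenvalue bounds on the cost, the worst-case error after $i$ iterations has order exactly $i^{-1/(2^d-2)}$. The lower bound has dimension-free constants, holds on an explicit system with an identifiable cost, and persists when the regularization weight is tuned or annealed. With many inputs, deciding whether any admissible cost explains the expert is equivalent to bounded semidefinite feasibility.

## 1 Introduction

Inverse reinforcement learning extracts from demonstrations both a policy and a cost function that makes the expert optimal. Generative adversarial imitation learning (GAIL) (Ho and Ermon, 2016) seeks the two together by alternating gradient steps on a minimax objective.

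Cai et al. (2019) analyze this method for linear quadratic regulators (LQR). They confine the cost matrices between multiples of the identity, add a strongly convex regularizer, and prove global and eventually linear convergence. Yang et al. (2020) give global linear rates under a two-sided Polyak–Łojasiewicz condition and list this problem as an application. These guarantees concern the regularized saddle point, whose cost generally does not make the expert optimal. One may hope to remove or anneal the regularizer and keep a linear rate, or at least a polynomial rate whose exponent is independent of the dimension.

In this paper, we show that neither is possible. For systems with $d$ states, we prove the following.

1. On an explicit single-input system, the cost error after $i$ iterations is at least an absolute constant times $(1+i)^{-1/(2^d-2)}$, for every admissible schedule of regularization weights. Reducing the error by a constant factor takes doubly exponentially many iterations.
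2. The unregularized algorithm attains this exponent on every single-input system. Likewise, the worst-case bias of the saddle point with regularization weight $\gamma$ has order exactly $\gamma^{1/(2^d-1)}$.
3. With many inputs, the set of costs that explain the expert can encode any bounded semidefinite feasibility problem. This obstacle to exact recovery applies to every algorithm.

The example combines reward shaping (Ng et al., 1999) with the two-sided eigenvalue bounds. No policy distinguishes two costs that differ by shaping, so only the constraints can rule out the wrong one. We place the eigenvalues of the true cost alternately at the lower and upper bounds. Each state then squares the constraint violation caused by the next, and an error of size $\delta$ leaves a trace of size only $\delta^{2^{d-1}}$. A potential function traps the iterates in a shrinking tube around the resulting curve of near-solutions.

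Our work builds on error bounds for linear matrix inequalities. Repeated squaring and the matching Hölder bound are due to Sturm (2000); see Lourenço (2021) for a treatment in which polyhedral constraints cost nothing. Drusvyatskiy et al. (2017) deduce upper bounds with exponents of the same form for alternating projections. Ochiai et al. (2024) prove tightness for $3\times3$ matrices by following a slow curve. Those examples choose the affine constraints freely, whereas ours must be the optimality conditions of a control problem. We must also handle a nonconvex inner problem and changing regularization. Inverse LQR originates with Kalman (1964), and its reduction to semidefinite programming is classical (Boyd et al., 1994). We prove a converse reduction. Known lower bounds for inverse reinforcement learning, such as that of Schlaginhaufen and Kamgarpour (2026), concern sample size, while ours hold with exact gradients.

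We give the setting in §2 and the algorithm in §3. The results are stated in §4 and derived in §5, and the remaining proofs are in §A–§D.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. Distances and projections use the Frobenius norm. The standard basis vectors are $e_j$.

## 2 Background

### 2.1 Linear Quadratic Regulator

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^k$, and $d\ge2$. Let $\Sigma_0=\mathbb E[x_0x_0^\top]$ have least eigenvalue $\mu>0$. We identify the stage cost $x^\top Qx+u^\top Ru$ with $\theta=(Q,R)=\mathrm{diag}(Q,R)$. Let $\mathcal K$ be the set of policies $u=-Kx$ for which $T_K=A-BK$ has spectral radius below one. For $K\in\mathcal K$, define
$$
\Sigma_K=\Sigma_0+T_K\Sigma_KT_K^\top,\qquad P_K(\theta)=Q+K^\top RK+T_K^\top P_K(\theta)T_K,
$$
$$
V(K)=\mathrm{diag}(\Sigma_K,K\Sigma_KK^\top),\qquad E_K(\theta)=RK-B^\top P_K(\theta)T_K .
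$$
Both $P_K$ and $E_K$ are linear in $\theta$. The expected cumulative cost is
$$
C(K;\theta)=\langle V(K),\theta\rangle=\langle P_K(\theta),\Sigma_0\rangle.
$$
For $\theta\succ0$ it has a unique minimizer $K^*(\theta)$, which satisfies $P_{K^*(\theta)}(\theta)\preceq P_K(\theta)$ for all $K\in\mathcal K$. We write $\Delta(K,\theta)=C(K;\theta)-C(K^*(\theta);\theta)$.

**Lemma 2.1** (Fazel et al., 2018). For $K\in\mathcal K$, $\theta\succ0$, and $K^*=K^*(\theta)$, we have $\nabla_KC(K;\theta)=2E_K\Sigma_K$ and
$$
\Delta(K,\theta)=\mathrm{Tr}\bigl(\Sigma_K(K-K^*)^\top(R+B^\top P_{K^*}B)(K-K^*)\bigr),
$$
$$
\frac{\mu\|E_K\|_F^2}{\|R+B^\top P_KB\|}\le\Delta(K,\theta)\le\frac{\|\Sigma_{K^*}\|\,\|E_K\|_F^2}{\sigma_{\min}(R)} .
$$

### 2.2 Imitation Learning

The admissible costs form the box
$$
\Theta=\{(Q,R):\alpha_QI\preceq Q\preceq\beta_QI,\ \alpha_RI\preceq R\preceq\beta_RI\},\qquad \alpha_Q,\alpha_R>0 .
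$$
The expert is $K_E=K^*(\tilde\theta)$ for an unknown $\tilde\theta\in\Theta$. Let $g(\theta)=\Delta(K_E,\theta)$. The costs that explain the expert are
$$
\Theta^*=\{\theta\in\Theta:g(\theta)=0\}=\{\theta\in\Theta:E_{K_E}(\theta)=0\}.
$$

## 3 Algorithm

### 3.1 Minimax Formulation

Following Cai et al. (2019), we consider
$$
\min_{K\in\mathcal K}\max_{\theta\in\Theta}\ C(K;\theta)-C(K_E;\theta)-\gamma\psi(\theta),
$$
where $\psi$ is smooth and strongly convex. For $\gamma=0$, the saddle points are $\{K_E\}\times\Theta^*$. For $\gamma>0$, the cost component of the saddle point is
$$
\theta_\gamma=\operatorname*{argmin}_{\theta\in\Theta}\ g(\theta)+\gamma\psi(\theta).\tag{3.1}
$$

### 3.2 Gradient Algorithm

For the iteration we use the penalty $\psi(\theta)=\|\theta-\bar\theta\|_F^2/2$ with $\bar\theta\in\Theta$, as in the examples of Cai et al. (2019) and Yang et al. (2020). We allow weights $\gamma_i\ge0$ that vary with the iteration, possibly adaptively:
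$$
\begin{aligned}
K_{i+1}&=K_i-\eta\nabla_KC(K_i;\theta_i),\\
\theta_{i+1}&=\Pi_\Theta\bigl[\theta_i+\lambda\bigl(V(K_{i+1})-V(K_E)-\gamma_i(\theta_i-\bar\theta)\bigr)\bigr].
\end{aligned}
$$
Here $\eta,\lambda>0$, $K_0\in\mathcal K$, and $\theta_0\in\Theta$. We measure the cost error by $\mathrm{dist}(\theta_i,\Theta^*)$ and the policy error by
$$
\mathrm{Err}_i=\frac1i\sum_{j=i+1}^{2i}\|K_j-K_E\|_F^2 .
$$

## 4 Main Results

### 4.1 Stability Guarantee

Let $S$ be an upper bound on
$$
k,\quad \|A\|,\quad \|B\|,\quad \|\Sigma_0\|,\quad 1/\mu,\quad \beta_Q,\quad \beta_R,\quad 1/\alpha_Q,\quad 1/\alpha_R,\quad \sup_{\theta\in\Theta}\|P_{K_0}(\theta)\|.
$$

**Condition 4.1.** We have $\eta\le c_0$ and $\lambda(1+\gamma_i)\le c_0\eta$ for all $i$, where $c_0>0$ is a sufficiently small constant depending only on $S$.

**Lemma 4.2.** Under Condition 4.1, every $K_i$ is stabilizing and $\Delta(K_i,\theta_i)\le H$, where $H$ depends only on $S$.

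*Proof.* See §A.2. ∎

### 4.2 Lower Bounds

Let $J$ be the cyclic shift, so that $Je_j=e_{j+1}$ for $j<d$ and $Je_d=e_1$. Put $M=I+J/4$. The *hard instance* has one input and is given by
$$
A=M^{-1}J/4,\qquad B=M^{-1}e_1,\qquad \Sigma_0=I,\qquad K_0=0,
$$
$$
\Theta=\{\theta:I\preceq\theta\preceq3I\},\qquad \tilde Q=\mathrm{diag}(1,3,1,3,\dots,2),\qquad \tilde R=3 .
$$
That is, $\tilde Q_{jj}=2+(-1)^j$ for $j<d$, and $\tilde Q_{dd}=2$. We have $\|A\|\le1/3$, $\|A^{-1}\|\le5$, and $4/5\le\|B\|\le4/3$. Thus $S=4$ works in every dimension, and $c_0$ is an absolute constant.

On this instance, the stability condition of Cai et al. (2019) implies $\eta\le1/(6d)$ and $\lambda(1+\gamma)\le\eta/(6d)$. For large $d$, Condition 4.1 therefore includes all of their stepsizes.

**Theorem 4.3.** There is an absolute constant $\delta_0>0$ such that the following holds for every $d\ge2$. The hard instance has $\Theta^*=\{\tilde\theta\}$. Moreover, there is $\theta^\dagger\in\Theta$ with $\|\theta^\dagger-\tilde\theta\|_F\le3\delta_0/2$ such that, if $\theta_0$ and $\bar\theta$ are within distance $\delta_0/8$ of $\theta^\dagger$ and Condition 4.1 holds, then
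$$
\|\theta_i-\tilde\theta\|_F\ge\frac{\delta_0}{2}\,(1+\lambda i)^{-1/(2^d-2)}\qquad\text{for all }i\ge0 .
$$
In addition, $\mathrm{Err}_i=\Omega(i^{-1-1/(2^{d-1}-1)})$, with a constant depending on $d,\eta,\lambda$.

*Proof.* See §5.2. ∎

In particular, dividing the initial error by eight requires $1+\lambda i\ge2^{2^d-2}$. A doubly exponential delay also occurs when the algorithm starts at the center of the box.

**Theorem 4.4.** On the hard instance, let $\theta_0=\bar\theta=2I$ and let $d$ exceed an absolute constant. Under Condition 4.1,
$$
\|\theta_i-\tilde\theta\|_F\ge\|\theta_0-\tilde\theta\|_F/5\qquad\text{for all }i\le2^{2^{d/4}} .
$$

*Proof.* See §5.2. ∎

### 4.3 Matching Upper Bounds

For a general instance, put $p=2^{d+k-2}$. If $R$ is known, that is, $\alpha_R=\beta_R$, put $p=2^{d-1}$ instead. For one input, $2p-2=2^d-2$.

**Theorem 4.5.** On every instance, under Condition 4.1 with $\gamma_i\equiv0$,
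$$
\mathrm{dist}(\theta_i,\Theta^*)\le c\,(1+\lambda i)^{-1/(2p-2)},\qquad \mathrm{Err}_i=O(i^{-1-1/(p-1)}),
$$
where $c$ depends on the instance and $K_0$. In the setting of Theorem 4.3, $c$ is an absolute constant.

*Proof.* See §5.3. ∎

Both exponents in Theorem 4.3 are therefore exact for single-input systems. The next theorem concerns the regularized saddle point itself, and so does not depend on how that point is computed.

**Theorem 4.6.** On every instance, $\mathrm{dist}(\theta_\gamma,\Theta^*)=O(\gamma^{1/(2p-1)})$. On the hard instance,
$$
\|\theta_\gamma-\tilde\theta\|_F\asymp\gamma^{1/(2^d-1)}\qquad\text{as }\gamma\downarrow0
$$
for every $\psi$ such that $(e_d+e_{d-1}/2)^\top\nabla_Q\psi(\tilde\theta)\,e_d\ne0$. An example is $\psi(\theta)=\|\theta-I\|_F^2/2$.

*Proof.* See §5.3. ∎

These are worst-case results. They use a true cost on the boundary of $\Theta$, which is necessarily the case when the cost is identifiable, since interior costs can be rescaled. The slowly moving iterates have very small $g$, so the doubly exponential delay concerns identification of the cost rather than control performance. For $k\ge2$ and unknown $R$, we do not know whether the value of $p$ is optimal.

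### 4.4 Hardness of Exact Cost Recovery

In this subsection $K_E$ is any stabilizing policy, so $\Theta^*$ may be empty.

**Theorem 4.7.** Let $\Theta=\{\theta:I\preceq\theta\preceq3I\}$. Given rational symmetric $n\times n$ matrices $F_j$ and rationals $b_j$, let
$$
\mathcal X=\{X:0\preceq X\preceq2I,\ \langle F_j,X\rangle=b_j\text{ for all }j\}.
$$
One can compute rational $(A,B,K_E)$ in polynomial time such that a fixed principal submatrix of $Q-I$ ranges over exactly $\mathcal X$ as $(Q,R)$ ranges over $\Theta^*$. Deciding whether $\Theta^*\neq\emptyset$ is polynomial-time equivalent to deciding whether $\mathcal X\ne\emptyset$.

*Proof.* See §D. ∎

No polynomial-time algorithm is known for the latter problem. See Ramana (1997) for the complexity of exact semidefinite feasibility.

## 5 Proof Sketch

We derive Theorems 4.3–4.6 in full from five lemmas, which are proved in the appendix.

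### 5.1 Potential Function

The first lemma gives regularity constants that do not depend on $d$.

**Lemma 5.1.** There are $H,L\ge1$, depending only on $S$, such that $\Delta(K_0,\theta)\le H$ and $g(\theta)\le H$ on $\Theta$. Moreover, the following hold for all $\theta,\theta'\in\Theta$ and all $K$ in $\mathcal K^\dagger=\{K\in\mathcal K:\min_{\Theta}\Delta(K,\cdot)\le H\}$.

(a) Each of $\|K-K^*(\theta)\|_F$, $\|E_K(\theta)\|_F$, and $\|\nabla_KC(K;\theta)\|_F$ is within a factor $L$ of $\Delta(K,\theta)^{1/2}$. Also, $\|T_K\|\le L$, $\|P_K(\theta)\|\le L$, and $\|V(K)-V(K^*(\theta))\|_*\le L\Delta(K,\theta)^{1/2}$.

(b) $\Delta(K,\theta')^{1/2}\le\Delta(K,\theta)^{1/2}+L\|\theta'-\theta\|$.

(c) For $\eta\le1/L$, the policy $K^+=K-\eta\nabla_KC(K;\theta)$ is stabilizing, and $\Delta(K^+,\theta)\le(1-\eta/L)\Delta(K,\theta)$.

*Proof.* See §A.1. ∎

With $\sigma_i=\lambda\gamma_i$, we split the cost update into a regularization step and an ascent step:
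$$
\hat\theta_i=(1-\sigma_i)\theta_i+\sigma_i\bar\theta\in\Theta,\qquad \theta_{i+1}=\Pi_\Theta\bigl[\hat\theta_i+\lambda(V(K_{i+1})-V(K_E))\bigr].
$$
Put $\Delta_i=\Delta(K_{i+1},\hat\theta_i)$, $g_i=g(\hat\theta_i)$, $\omega=\eta/(4L)$, and $a=8\lambda/\omega$. For a comparator $\theta'$, define
$$
Z_i(\theta')=\bigl(\|\theta_i-\theta'\|_F^2+a(1-\omega)\Delta(K_i,\theta_i)\bigr)^{1/2},\qquad \hat Z_i(\theta')=\bigl(\|\hat\theta_i-\theta'\|_F^2+a\Delta_i\bigr)^{1/2}.
$$
Both functions are convex and $1$-Lipschitz in $\theta'$. Let $\varepsilon_0=\sqrt a\,(LS+\sqrt H)$. Since $a\le32Lc_0$, we can make $a$ and $\varepsilon_0$ as small as needed, and in particular at most one, by decreasing $c_0$.

**Lemma 5.2.** Under Condition 4.1, for all $\theta'\in\Theta$ and $i\geq0$,
$$
\hat Z_i\bigl((1-\sigma_i)\theta'+\sigma_i\bar\theta\bigr)\le(1-\sigma_i)Z_i(\theta')+\sigma_i\varepsilon_0,\tag{5.1}
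$$
$$
Z_{i+1}(\theta')^2\le\hat Z_i(\theta')^2+2\lambda g(\theta')-\lambda(\Delta_i+g_i).\tag{5.2}
$$
Consequently, with $r=\max\{\|\theta_0-\theta'\|_F,\|\bar\theta-\theta'\|_F\}+\varepsilon_0$,
$$
\|\theta_i-\theta'\|_F^2\le r^2+2\lambda i\,g(\theta').\tag{5.3}
$$

*Proof.* See §A.3. ∎

### 5.2 Proof of Lower Bounds

We work on the hard instance, where $p=2^{d-1}$ and $L$ is absolute. We identify a symmetric $d\times d$ matrix $X$ with the cost $(X,0)$.

For symmetric $Y$ with $Ye_1=0$, the matrix $W=M^\top YM$ satisfies $WB=0$. Hence, for every $K$,
$$
W-T_K^\top WT_K=W-A^\top WA=Y+(J^\top Y+YJ)/4=:\Phi(Y).\tag{5.4}
$$
It follows that $\langle\Sigma_K,\Phi(Y)\rangle=\mathrm{Tr}(W)$ for every stabilizing $K$. Adding $\Phi(Y)$ to $Q$ is thus a form of shaping, and it leaves $g$ unchanged. For $2\le j\le d$, let
$$
G_j=\Phi(e_je_j^\top)=e_je_j^\top+(e_{j-1}e_j^\top+e_je_{j-1}^\top)/4 .
$$
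For $y\in\mathbb R^d$, let
$$
\theta[y]=\tilde\theta+y_1e_1e_1^\top+\sum_{j=2}^d(-1)^{j+1}y_jG_j .
$$

**Lemma 5.3.** Suppose that $y_1,\dots,y_{d-1}\in[0,1]$, $|y_d|\le1/2$, and $y_{j+1}^2\le2y_j$ for all $j<d$. Then $\theta[y]\in\Theta$ and $g(\theta[y])\le L^2y_1^2$.

*Proof.* See §B.1. ∎

For $|\delta|\le1/2$, let $\vartheta(\delta)=\theta[y]$ with $y_j=\delta^{2^{d-j}}$. This curve lies in $\Theta$, with $\vartheta(0)=\tilde\theta$ and $\vartheta'(0)=(-1)^{d+1}G_d$. Lemma 5.3 and the $(d,d)$ entry give
$$
g(\vartheta(\delta))\le L^2\delta^{2p},\qquad \|\vartheta(\delta)-\vartheta(\delta')\|_F\ge|\delta-\delta'|.\tag{5.5}
$$
Since $\|G_j\|_F=\sqrt{9/8}$, we have $\|\vartheta''\|_F\le2\sum_{n\ge2}n(n-1)2^{2-n}=32$. Therefore, for $\tau\in[0,1]$,
$$
\bigl\|(1-\tau)\vartheta(\delta)+\tau\vartheta(\delta')-\vartheta((1-\tau)\delta+\tau\delta')\bigr\|_F\le16\tau(\delta-\delta')^2.\tag{5.6}
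$$
The next lemma shows that every near-solution is close to this curve.

**Lemma 5.4.** There is an absolute constant $c_1\ge1$ with the following property. If $\theta\in\Theta$ and $g(\theta)\le h^{2p}$, where $0\le h\le1/(2c_1)$, then $\|\theta-\vartheta(\xi)\|_F\le c_1h^2$ for some $|\xi|\le c_1h$.

*Proof.* See §B.2. ∎

Taking $h=0$ gives $\Theta^*=\{\tilde\theta\}$. Taking $h=g(\theta)^{1/(2p)}$ gives an absolute constant $c_2$ such that
$$
\|\theta-\tilde\theta\|_F\le c_2\,g(\theta)^{1/(2p)}\qquad\text{if }\theta\in\Theta\text{ and }\|\theta-\tilde\theta\|_F\le1,\tag{5.7}
$$
the case $h>1/(2c_1)$ being trivial.

*Proof of Theorem 4.3.* We first fix a small absolute constant $\delta_0$. We then choose $c_0$ so that $\varepsilon_0\le\delta_0/8$ and $512L^2\lambda\le1$. Let $\theta^\dagger=\vartheta(\delta_0)$, which is within $3\delta_0/2$ of $\tilde\theta$. By (5.3) with $\theta'=\tilde\theta$,
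$$
\|\theta_i-\tilde\theta\|_F\le2\delta_0\qquad\text{for all }i.\tag{5.8}
$$

Put $q=2p-2$. We construct $\delta_i\in(0,1/2]$ such that
$$
Z_i(\vartheta(\delta_i))\le\delta_i/2,\qquad \delta_i^{-q}\le\delta_0^{-q}(1+\lambda i).\tag{5.9}
$$
By (5.5), the first inequality implies $\|\theta_i-\tilde\theta\|_F\ge\delta_i/2$. Thus (5.9) yields the claimed cost bound and, by (5.8), also $\delta_i\le4\delta_0$. For $i=0$, (5.9) holds because $Z_0(\theta^\dagger)\le\delta_0/8+\varepsilon_0$. Suppose that it holds for $i$.

*Regularization step.* Let $\delta=(1-\sigma_i)\delta_i+\sigma_i\delta_0$. By (5.1) and (5.6),
$$
\hat Z_i(\vartheta(\delta))\le(1-\sigma_i)\delta_i/2+\sigma_i(\varepsilon_0+\delta_0/8+144\delta_0^2)\le\delta/2 .
$$
Also $\min\{\delta_i,\delta_0\}\le\delta\le4\delta_0$, so $\delta^{-q}\le\delta_0^{-q}(1+\lambda i)$.

*Ascent step.* If $\Delta_i+g_i\ge2L^2\delta^{2p}$, then (5.2) and (5.5) show that $\delta_{i+1}=\delta$ satisfies (5.9).

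Otherwise, $\Delta_i+g_i\le h^{2p}$ with $h=2L\delta$. Lemma 5.4 then gives $\xi$ such that
$$
\hat Z_i(\vartheta(\xi))\le c_1h^2+h^p\le c_3\delta^2,\qquad c_3=4L^2(c_1+1).
$$
We take $\delta_0$ small enough that $(c_3+16)\delta\le1/16$. By (5.5), $|\xi-\delta|\le\delta/2+c_3\delta^2\le5\delta/8$. Now move the comparator slightly toward $\xi$:
$$
\delta_{i+1}=(1-\tau)\delta+\tau\xi,\qquad \tau=512L^2\lambda(2\delta)^q\le2^{-q}.
$$
Then $\delta/4\le\delta_{i+1}\le2\delta\le1/2$. Convexity of $\hat Z_i$, (5.6), and $\xi\ge3\delta/8$ give
$$
\hat Z_i(\vartheta(\delta_{i+1}))\le(1-\tau)\delta/2+\tau(c_3+16)\delta^2\le\delta_{i+1}/2-\tau\delta/8 .
$$
Hence $\hat Z_i(\vartheta(\delta_{i+1}))^2\le\delta_{i+1}^2/4-\tau\delta^2/64$. On the other hand,
$$
2\lambda g(\vartheta(\delta_{i+1}))\le2\lambda L^2(2\delta)^{2p}=\tau\delta^2/64 .
$$
So (5.2) gives the first inequality of (5.9). For the second, $\delta_{i+1}\ge(1-\tau)\delta$ and $q\tau\le1/2$ imply
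$$
\delta_{i+1}^{-q}\le\delta^{-q}(1+2q\tau)=\delta^{-q}+1024L^2q2^q\lambda\le\delta^{-q}+\lambda\delta_0^{-q},
$$
provided that $\delta_0\le1/(128L)$. This completes the induction.

For the policy error, Lemma 5.1(a) and the policy update give
$$
g(\theta_j)^{1/2}\le L\|K_E-K^*(\theta_j)\|_F\le L\|K_E-K_j\|_F+L^3\|K_{j+1}-K_j\|_F/\eta .
$$
By (5.7), (5.8), and the cost bound, $g(\theta_j)=\Omega(j^{-p/(p-1)})$. Thus $\|K_j-K_E\|_F^2+\|K_{j+1}-K_E\|_F^2=\Omega(j^{-p/(p-1)})$. Summing over $i<j<2i$ finishes the proof. ∎

*Proof of Theorem 4.4.* Let $m=\lceil d/4\rceil$. Take $y_j=2^{-2^{m-j}}$ for $j\le m$, $y_j=1$ for $m<j<d$, and $y_d=0$. By Lemma 5.3, $\theta'=\theta[y]$ lies in $\Theta$ and $g(\theta')\le L^22^{-2^m}$. Counting entries gives
$$
\|\theta'-2I\|_F^2\le m+1+d/8,\qquad \|\theta'-\tilde\theta\|_F^2\ge d-m-1,\qquad \|2I-\tilde\theta\|_F^2=d .
$$
For $i\le2^{2^m}$ we have $2\lambda i\,g(\theta')\le1$. By (5.3),
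$$
\|\theta_i-\tilde\theta\|_F\ge\sqrt{d-m-1}-\sqrt{m+1+d/8}-2=\bigl(\sqrt{3/4}-\sqrt{3/8}\bigr)\sqrt d-O(1).
$$
This exceeds $\sqrt d/5$ for large $d$. ∎

### 5.3 Proof of Upper Bounds

**Lemma 5.5.** For every instance there is $c$ such that $\mathrm{dist}(\theta,\Theta^*)\le c\,g(\theta)^{1/(2p)}$ on $\Theta$.

*Proof.* See §C. ∎

*Proof of Theorem 4.5.* Here $\hat\theta_i=\theta_i$. Let $u_i=\mathrm{dist}(\theta_i,\Theta^*)^2+a\Delta_i$. Applying (5.2) and then (5.1), with $\theta'$ the projection of $\theta_i$ onto $\Theta^*$, gives
$$
u_{i+1}\le u_i-\lambda(\Delta_i+g_i).\tag{5.10}
$$
By Lemma 5.5 and $\Delta_i\le H$, there is $c\ge\max\{1,u_0\}$ such that $u_i\le c(\Delta_i+g_i)^{1/p}$. In the setting of Theorem 4.3, (5.7) and (5.8) make $c$ absolute.

The sequence $v_i=u_i/c$ satisfies $v_0\le1$ and $v_{i+1}\le v_i-(\lambda/c)v_i^p$. While it is positive, convexity of $v\mapsto v^{1-p}$ gives $v_{i+1}^{1-p}\ge v_i^{1-p}+\lambda/c$. Hence $u_i\le c^2(1+\lambda i)^{-1/(p-1)}$, which proves the cost bound.

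Finally, Lemma 5.1(a) gives $\|K_{j+1}-K_E\|_F^2\le2L^2(\Delta_j+g_j)$. Summing (5.10) yields $\mathrm{Err}_i\le2L^2u_i/(\lambda i)$. ∎

*Proof of Theorem 4.6.* Let $\ell$ be a Lipschitz constant of $\psi$ on $\Theta$. Comparing $\theta_\gamma$ in (3.1) with its projection onto $\Theta^*$ gives $g(\theta_\gamma)\le\gamma\ell\,\mathrm{dist}(\theta_\gamma,\Theta^*)$. Lemma 5.5 then gives the upper bound.

The hypothesis of the lower bound says that $\langle\nabla\psi(\tilde\theta),G_d\rangle\ne0$. So there is $b>0$ such that $\psi(\vartheta(\delta))\le\psi(\tilde\theta)-2b|\delta|$ for all small $\delta$ of one sign. Choose such a $\delta$ with $L^2|\delta|^{2p-1}=b\gamma$. By (3.1) and (5.5),
$$
\gamma\psi(\theta_\gamma)\le L^2\delta^{2p}+\gamma\psi(\vartheta(\delta))\le\gamma\bigl(\psi(\tilde\theta)-b|\delta|\bigr).
$$
Therefore $\|\theta_\gamma-\tilde\theta\|_F\ge b|\delta|/\ell$. ∎

## A Proof of Lemmas 4.2, 5.1, and 5.2

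### A.1 Proof of Lemma 5.1

For $b\ge S^2$, let $\mathcal K_b=\{K\in\mathcal K:\|P_K(I)\|\le b\}$. Since $I\preceq S\theta$ on $\Theta$, this set contains $K_0$ and every $K^*(\theta)$. We first prove (a)–(c) on $\mathcal K_b$, with constants depending only on $S$ and $b$.

For $K\in\mathcal K_b$, the matrix $P=P_K(I)$ satisfies $I+K^\top K\preceq P\preceq bI$ and $T_K^\top PT_K\preceq(1-1/b)P$. Hence
$$
\|K\|^2\le b,\qquad \|T_K^t\|^2\le b(1-1/b)^t .
$$
Thus $\|\Sigma_K\|$ and $\|P_K(\theta)\|$ are bounded, and Lemma 2.1 gives the norm equivalences in (a). For $K,K'\in\mathcal K_b$,
$$
\Sigma_K-\Sigma_{K'}=\sum_{t\ge0}T_K^t\bigl(T_K\Sigma_{K'}T_K^\top-T_{K'}\Sigma_{K'}T_{K'}^\top\bigr)(T_K^\top)^t .
$$
So $\|V(K)-V(K')\|_*$ is at most a constant times $\|K-K'\|_*\le\sqrt k\,\|K-K'\|_F$. This proves (a).

For (b), put $U=V(K)-V(K^*(\theta'))$. Then
$$
\Delta(K,\theta')=\langle U,\theta\rangle+\langle U,\theta'-\theta\rangle\le\Delta(K,\theta)+L\Delta(K,\theta')^{1/2}\|\theta'-\theta\|.
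$$
Solving this quadratic inequality gives (b).

For (c), every $K'$ in a ball of constant radius about $K$ satisfies $P-T_{K'}^\top PT_{K'}\succeq(I+K'^\top K')/2$, and hence lies in $\mathcal K_{2b}$. On $\mathcal K_{2b}$, the series above and its analogue for $P_K(\theta)$ show that $\Sigma_K$ and $P_K(\theta)$ are bounded and Lipschitz in spectral norm. The gradient $2E_K\Sigma_K$ has at most $S$ rows, so it is bounded and Lipschitz in Frobenius norm. For $\eta$ below a constant, the gradient step therefore stays in the ball and decreases the cost by at least $\eta\|\nabla_KC\|_F^2/2$. Part (a) now gives (c) after enlarging $L$.

It remains to choose $H$ and $b$. On $\mathcal K_{S^2}$, part (a) gives
$$
\Delta(K,\theta)=\langle V(K)-V(K^*(\theta)),\theta\rangle\le SL\Delta(K,\theta)^{1/2}.
$$
This provides a bound $H\ge1$ for both $K_0$ and $K_E$. If $\Delta(K,\theta)\le H$, then $P_K(\theta)-P_{K^*(\theta)}(\theta)$ is positive semidefinite with trace at most $SH$. Hence $\mathcal K^\dagger\subseteq\mathcal K_b$ for $b=S^2(1+H)$, and we take the constant $L$ belonging to this $b$. ∎

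### A.2 Proof of Lemma 4.2

The claim holds for $i=0$. If it holds for $i$, then $K_{i+1}\in\mathcal K^\dagger$ by Lemma 5.1(c), and $\|V(K_{i+1})-V(K_E)\|_F\le2L\sqrt H$ by Lemma 5.1(a). Hence
$$
\|\theta_{i+1}-\theta_i\|\le\|\theta_{i+1}-\hat\theta_i\|_F+\|\hat\theta_i-\theta_i\|\le2\lambda L\sqrt H+S\sigma_i .
$$
By Lemma 5.1(b) and (c),
$$
\Delta(K_{i+1},\theta_{i+1})^{1/2}\le\bigl(1-\eta/(2L)+2\lambda L^2+LS\sigma_i\bigr)\sqrt H .
$$
Since $\lambda+\sigma_i\le c_0\eta$, this is at most $\sqrt H$ for small $c_0$. ∎

### A.3 Proof of Lemma 5.2

For small $c_0$ we have $\sigma_i\le\omega$, so $1-\eta/L=1-4\omega\le(1-\sigma_i)^2(1-\omega)$. Lemma 5.1(b) and (c) give
$$
\Delta_i^{1/2}\le(1-\sigma_i)\bigl((1-\omega)\Delta(K_i,\theta_i)\bigr)^{1/2}+LS\sigma_i .
$$
Also, $\hat\theta_i-((1-\sigma_i)\theta'+\sigma_i\bar\theta)=(1-\sigma_i)(\theta_i-\theta')$. The triangle inequality in $\mathbb R^2$ gives (5.1).

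Next let $U=V(K_{i+1})-V(K_E)$. Lemma 5.1(a) gives $\|U\|_F^2\le2L^2(\Delta_i+g_i)$. Moreover,
$$
\langle U,\hat\theta_i-\theta'\rangle=\Delta_i-g_i-\Delta(K_{i+1},\theta')+g(\theta')\le\Delta_i-g_i+g(\theta').
$$
Since the projection is nonexpansive,
$$
\|\theta_{i+1}-\theta'\|_F^2\le\|\hat\theta_i-\theta'\|_F^2+2\lambda\bigl(\Delta_i-g_i+g(\theta')\bigr)+2\lambda^2L^2(\Delta_i+g_i).
$$
By Lemma 5.1(b) and Young's inequality,
$$
(1-\omega)\Delta(K_{i+1},\theta_{i+1})\le(1-\omega)\bigl(\Delta_i^{1/2}+L\lambda\|U\|_F\bigr)^2\le(1-\omega/2)\Delta_i+4L^4\lambda^2(\Delta_i+g_i)/\omega .
$$
Add $a=8\lambda/\omega$ times the last inequality to the preceding one. This gives
$$
Z_{i+1}(\theta')^2\le\hat Z_i(\theta')^2+2\lambda g(\theta')-\lambda\bigl(2-2\lambda L^2-32L^4(\lambda/\omega)^2\bigr)(\Delta_i+g_i).
$$
Since $\lambda/\omega\le4Lc_0$, we obtain (5.2) for small $c_0$.

Finally, $Z_0(\theta')\le r$, and (5.1) implies $\hat Z_i(\theta')\le(1-\sigma_i)Z_i(\theta')+\sigma_ir$. Induction using (5.2) gives $Z_i(\theta')^2\le r^2+2\lambda i\,g(\theta')$, which proves (5.3). ∎

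## B Proof of Lemmas 5.3 and 5.4

### B.1 Proof of Lemma 5.3

Write $\theta[y]=(Q,3)$, and let $N$ be either $Q-I$ or $3I-Q$. This matrix is tridiagonal with $|N_{j,j+1}|=|y_{j+1}|/4$. For $j<d$, its diagonal entries alternate between the forms $y_j$ and $2-y_j$, and $N_{dd}\ge1/2$.

If $N_{jj}$ has the form $y_j$, then $N_{j+1,j+1}\ge1/2$. Otherwise, $N_{jj}\ge1$ and $N_{j+1,j+1}\ge|y_{j+1}|$. In both cases,
$$
N_{jj}N_{j+1,j+1}\ge y_{j+1}^2/4=4N_{j,j+1}^2 .
$$
Each consecutive $2\times2$ principal submatrix therefore remains positive semidefinite when its diagonal is halved. The matrix $N$ is the sum of these halved blocks and a nonnegative diagonal matrix, so $N\succeq0$. Thus $\theta[y]\in\Theta$.

By (5.4) and Lemma 5.1(b), $g(\theta[y])=g(\tilde\theta+y_1e_1e_1^\top)\le L^2y_1^2$. ∎

### B.2 Proof of Lemma 5.4

In this proof, $\lesssim$ hides absolute constants. Let $T=T_{K_E}$. Optimality gives $3K_E=B^\top P_{K_E}(\tilde\theta)T$, and hence
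$$
A=\bigl(I+BB^\top P_{K_E}(\tilde\theta)/3\bigr)T .
$$
Since $\|A^{-1}\|\le5$, the matrix $T$ is invertible and $\|T^{-1}\|\lesssim1$.

Let $\rho=R/3\le1$ and $W=P_{K_E}(\theta-\rho\tilde\theta)$. The $R$-component of $\theta-\rho\tilde\theta$ vanishes, so
$$
Q-\rho\tilde Q=W-T^\top WT,\qquad E_{K_E}(\theta)=-B^\top WT .
$$
Lemma 5.1(a) gives $\|W\|\lesssim1$ and $\|WB\|\lesssim h^p$. Thus the first column of $M^{-\top}WM^{-1}$ has norm $\lesssim h^p$. Let $Y$ be this matrix with its first row and column set to zero. Then $\|Y\|\lesssim1$ and, by (5.4),
$$
\|Q-\rho\tilde Q-\Phi(Y)\|\lesssim h^p .
$$
Since $\Phi(Y)_{11}=0$ and $Q_{11}\ge1=\tilde Q_{11}$, we obtain $0\le1-\rho\le Q_{11}-\rho\lesssim h^p$. With $X=Q-\tilde Q$, it follows that
$$
\|X-\Phi(Y)\|+|R-3|\lesssim h^p.\tag{B.1}
$$

Fix $j<d$. Let $N=Q-I$ if $j$ is odd and $N=3I-Q$ if $j$ is even. Then $Ne_j=\pm Xe_j$ and $N^2\preceq2N$, so
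$$
\|Xe_j\|^2\le2|X_{jj}|.\tag{B.2}
$$
The definition of $\Phi$ gives
$$
\Phi(Y)e_j=M^\top Ye_j+Ye_{j+1}/4,\qquad \Phi(Y)_{jj}=(e_j+e_{j+1}/2)^\top Ye_j .
$$
Put $w_j=\|Ye_j\|+h^p\lesssim1$. By (B.1), $|X_{jj}|\lesssim w_j$ and $w_{j+1}\lesssim\|Xe_j\|+w_j$. So (B.2) yields $w_{j+1}\le c\sqrt{w_j}$ for an absolute $c\ge1$. Since $w_1=h^p$, induction gives
$$
w_j\le c^2h^{2^{d-j}},\qquad 1\le j\le d .
$$

As $h\le1/2$, we conclude that $|Y_{dd}|\lesssim h$ and
$$
\|Y-Y_{dd}e_de_d^\top\|_F\le2\sum_{j<d}w_j\lesssim h^2 .
$$
The error in (B.1) has Frobenius norm $\lesssim\sqrt d\,h^p\le2h^2$. Hence $\|\theta-\tilde\theta-Y_{dd}G_d\|_F\lesssim h^2$.

Take $\xi=(-1)^{d+1}Y_{dd}$. For $c_1$ large enough, $|\xi|\le c_1h\le1/2$. The bound $\|\vartheta(\xi)-\tilde\theta-Y_{dd}G_d\|_F\le16\xi^2\lesssim h^2$ finishes the proof. ∎

## C Proof of Lemma 5.5

We apply the facial reduction argument of Sturm (2000) directly to matrix intervals. This avoids counting the upper and lower constraints separately.

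Let $\mathcal B$ consist of the block diagonal matrices $0\preceq X\preceq I$ with block sizes $n_b$. Let $\mathcal A$ be an affine space of such block diagonal symmetric matrices that meets $\mathcal B$, and put $s=\sum_b\max\{n_b-1,0\}$. We claim that, uniformly over $X\in\mathcal B$,
$$
\mathrm{dist}(X,\mathcal A\cap\mathcal B)=O(\varepsilon^{2^{-s}}),\qquad \varepsilon=\mathrm{dist}(X,\mathcal A).\tag{C.1}
$$
Since $\varepsilon$ is bounded, a bound with a larger exponent also suffices. We use induction on $\sum_bn_b$, the case of sum zero being trivial.

Suppose first that $\mathcal B$ contains a ball of radius $r>0$ about some $X_0\in\mathcal A$. Let $X_1$ be the projection of $X$ onto $\mathcal A$. Then $(rX_1+\varepsilon X_0)/(r+\varepsilon)$ lies in $\mathcal A\cap\mathcal B$ and is within $O(\varepsilon)$ of $X$.

Otherwise, separation gives a block diagonal $N\ne0$ such that $\langle N,\cdot\rangle$ is constant on $\mathcal A$ and equals there its minimum over $\mathcal B$. Diagonalize $N=\sum_j\nu_jv_jv_j^\top$ blockwise. Then
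$$
\sum_{\nu_j>0}\nu_jv_j^\top Xv_j+\sum_{\nu_j<0}|\nu_j|\,v_j^\top(I-X)v_j=\langle N,X\rangle-\min_{\mathcal B}\langle N,\cdot\rangle=O(\varepsilon).
$$
Thus $\|Xv_j\|=O(\sqrt\varepsilon)$ when $\nu_j>0$, and $\|(I-X)v_j\|=O(\sqrt\varepsilon)$ when $\nu_j<0$. In a scalar block, these bounds improve to $O(\varepsilon)$.

The minimizing face $\mathcal F$ contains $\mathcal A\cap\mathcal B$ and is a smaller box supported on $\ker N$. Define $X'\in\mathcal F$ as the compression of $X$ to $\ker N$, extended by zero on the positive eigenspace and by the identity on the negative eigenspace. If $N$ is supported on scalar blocks, then $\|X-X'\|_F=O(\varepsilon)$. Otherwise, $\|X-X'\|_F=O(\sqrt\varepsilon)$, and passing to $\mathcal F$ lowers $s$ by at least one.

By linear algebra, $\mathrm{dist}(X',\mathcal A\cap\mathrm{aff}\,\mathcal F)=O(\mathrm{dist}(X',\mathcal A))$. The induction hypothesis for $\mathcal F$ proves (C.1) in both cases.

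Now shift and rescale $\Theta$ to such a box, discarding any fixed block, so that $2^s\le p$. Let $\mathcal A$ correspond to $E_{K_E}(\theta)=0$. By linearity and Lemma 5.1(a), $\varepsilon=O(\|E_{K_E}(\theta)\|_F)=O(g(\theta)^{1/2})$. The lemma follows from (C.1). ∎

## D Proof of Theorem 4.7

The equations $E_{K_E}(\theta)=0$ are linear, with rational coefficients computable in polynomial time. Hence $\Theta^*-I$ is a set of the form $\mathcal X$, which gives one reduction. We construct the other in three steps.

*Step 1: rank-one coefficients.* Scale the equations so that $|b_j|<1$. Write $X=\sum_lz_lw_lw_l^\top$, where $w_l$ ranges over the vectors $e_a$ and $e_a+e_b$ with $a<b$. If $0\preceq X\preceq2I$, then $|z_l|\le n+1$.

Introduce variables $z_l'$ and equations $z_l+z_l'=0$. In the original equations, replace each term $cz_l$ by
$$
\Bigl(\frac{c+1}{2}\Bigr)^2z_l+\Bigl(\frac{c-1}{2}\Bigr)^2z_l' .
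$$
Every equation $f(z)=b$ now has coefficients that are rational squares. It is equivalent to the two conditions $1-b+f(z)\in[1,3]$ and $3-b+f(z)\in[1,3]$. After relabeling the variables, $\mathcal X$ is described by
$$
I\preceq\Gamma_\nu+\sum_lz_lw_{l\nu}w_{l\nu}^\top\preceq3I,\qquad \nu=1,\dots,m.\tag{D.1}
$$
The data are rational, each $\Gamma_\nu$ is positive definite, and the matrix for $\nu=1$ is $I+X$.

*Step 2: a single inequality.* Let $h$ be the least power of two with $h\ge\max\{m,n+1\}$, and let $\chi$ be the Sylvester–Hadamard matrix of order $h$. For $r=1,\dots,h$, stack the vectors $\chi_{r\nu}w_{l\nu}$ over $\nu$ to form $v_{lr}$. With $\Gamma=\mathrm{diag}(\Gamma_\nu)$, consider
$$
I\preceq\Gamma+\sum_{l,r}\zeta_{lr}v_{lr}v_{lr}^\top\preceq3I.\tag{D.2}
$$
Its diagonal blocks give (D.1) for $z_l=\sum_r\zeta_{lr}$. Conversely, given a solution of (D.1), take $\zeta_{lr}=z_l/h\in[-1,1]$. The off-diagonal blocks vanish because the columns of $\chi$ are orthogonal, so (D.2) holds. From now on, we index the pairs $(l,r)$ by $j$.

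*Step 3: the control problem.* Choose distinct rationals $\ell_j\in[1,6/5]$, for instance equally spaced. Let $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2,\Lambda_3)$, where
$$
\Lambda_3=\mathrm{diag}(\ell_j),\qquad \Lambda_2=\Gamma+2\sum_j\ell_j(1+\ell_j)v_jv_j^\top,\qquad \Lambda_1=(I+\Lambda_2+\Lambda_2^2)/3 .
$$
Let $U$ have rows $v_j^\top$, and define $N(x_1,x_2,x_3)=(0,x_1,Ux_2)$. Set
$$
T=\begin{pmatrix}0&0\\ I&N\end{pmatrix},\qquad B=\begin{pmatrix}0\\ I\end{pmatrix},\qquad K_E=\Lambda\begin{pmatrix}I&N\end{pmatrix},\qquad A=T+BK_E .
$$
The closed-loop matrix $T$ is nilpotent, so $K_E$ is stabilizing.

Let $P'$ and $Q'$ be the lower right blocks of $P_{K_E}(\theta)$ and $Q$. Then
$$
E_{K_E}(\theta)=(R\Lambda-P')\begin{pmatrix}I&N\end{pmatrix},\qquad P'=Q'+N^\top(\Lambda R\Lambda+P')N .
$$
The second equation determines $P'$ uniquely. Hence $E_{K_E}(\theta)=0$ if and only if
$$
R\Lambda=\Lambda R,\qquad Q'=R\Lambda-N^\top R(\Lambda+\Lambda^2)N.\tag{D.3}
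$$

Suppose that $\theta\in\Theta^*$, and let $Q_b$ and $R_b$ be the diagonal blocks of $Q'$ and $R$. Each $R_b$ commutes with $\Lambda_b$. In particular, $R_3=\mathrm{diag}(r_j)$. The first diagonal block of (D.3) reads
$$
Q_1-I=-(3I-R_1)\Lambda_1-(R_2-I)(\Lambda_2+\Lambda_2^2).
$$
Both products on the right are positive semidefinite, since their factors are positive semidefinite and commute. As $Q_1\succeq I$, this forces $R_2=I$. The second diagonal block then reads
$$
Q_2=\Gamma+\sum_j\zeta_jv_jv_j^\top,\qquad \zeta_j=(2-r_j)\ell_j(1+\ell_j).\tag{D.4}
$$
So (D.2) holds, and the leading $n\times n$ block of $Q_2-I$ lies in $\mathcal X$.

Conversely, given $X\in\mathcal X$, Step 2 provides a corresponding solution of (D.2) with $|\zeta_j|\le1$. Define $Q_2$ and $r_j\in[3/2,5/2]$ by (D.4), and take
$$
R=\mathrm{diag}\bigl(3I,\ I,\ \mathrm{diag}(r_j)\bigr),\qquad Q=\mathrm{diag}\bigl(I,\ I,\ Q_2,\ \mathrm{diag}(r_j\ell_j)\bigr).
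$$
This cost lies in $\Theta$ and satisfies (D.3), and the leading block of $Q_2-I$ is $X$. ∎
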